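# A NEAR-OPTIMAL TRADE-OFF BETWEEN EXPERTS AND NETWORK CALLS IN DECENTRALIZED DIFFUSION MODELS VIA LOOK-AHEAD ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single denoising network, with $L^2$ error comparable to the desired sampling error, needs nearly $d$ calls to sample a worst-case distribution in dimension $d$. Decentralized diffusion models replace this network by $L$ experts and a router. We show that the optimal expected number of calls is then $\widetilde\Theta(d/L)$ for $C\log^2d\le L\le\sqrt d$. This holds at fixed total-variation accuracy and a fixed stopping noise, with total expert and router errors of order $1/\sqrt{\log d}$.

The upper bound needs only a finite second data moment. It uses *look-ahead routing*. Two calls to a pretrained denoiser label each noised training sample by the difficulty of reaching it. The sampler then spends rejection-corrected steps in proportion to the label drawn by the router. With $\sqrt d$ experts it makes $\widetilde O(\sqrt d)$ calls and amplifies network errors only logarithmically, which is impossible with a single denoiser. The lower bound covers every adaptive sampler and every partition of the clean or noised data, provided each expert is queried at least $C\log d/d$ in log-SNR below the level at which its class is defined.

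## 1 INTRODUCTION

Diffusion probabilistic models turn noise into data by calling a learned denoiser many times (Ho et al., 2020). Decentralized models divide the training data into classes, fit one expert to each class, and let a router choose among the experts (Dong et al., 2024; McAllister et al., 2025). One motivation is that a class may be easier to denoise than the whole distribution, so that fewer calls suffice.

For a single network, the cost is now well understood. A number of steps nearly linear in $d$ suffices under a moment assumption (Benton et al., 2024; Li & Yan, 2025). Rejection sampling makes the dependence on accuracy polylogarithmic (Chen et al., 2026a). After the $\widetilde\Omega(\sqrt d)$ lower bound of Xun & Price (2026), Chen et al. (2026b) and Wang & Zhang (2026) determined the full trade-off. At fixed output accuracy, a network with error $\alpha$ needs $\widetilde\Theta(\sqrt d+\alpha^2d)$ calls. Any polynomial saving therefore requires a polynomially more accurate network.

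Theory for decentralized models has so far shown that routing preserves convergence. Tang et al. (2026) treat ODE samplers. Anonymous (2026), our starting point, proves the total variation (TV) rate $\widetilde O(d/N)$ for $N$ routed DDPM steps, uniformly over partitions. That work also shows that classes with little posterior uncertainty have a smaller error bound, down to zero for one-point classes. This leaves a basic question: *how many calls can a limited number of experts save on an arbitrary distribution?*

We answer this question up to logarithmic factors, for up to $\sqrt d$ experts. Divide the noise range into $M$ blocks. Up to logarithms, a trajectory needs $1+d/M^2$ steps in an average block, but it may need $d/M$ steps in an exceptional one. A single network must be prepared for the exception in every block. A router can draw the difficulty of the block first, and an expert can then generate the block conditionally on that difficulty. The sampler pays only the average cost.

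**Our contributions.**

- **A speedup linear in the number of experts.** Theorem 3.1 uses $\widetilde O(M)$ experts and $\widetilde O(M+d/M)$ expected calls, with logarithmic error amplification and polylogarithmic dependence on accuracy. Each expert is the ordinary denoiser of a class of noised data.
- **A lower bound for every partition.** Theorem 3.2 shows that $L$ experts with total error $\alpha$ require $\widetilde\Omega(\alpha^2d/L)$ calls, under the gap condition stated in the abstract. The partition may depend arbitrarily on the data law.

**Table 1: Worst-case network calls at fixed output accuracy.** Each row uses the error convention of the cited work.

| Analysis | Experts | Network error | Calls |
|---|---|---|---|
| Li & Yan (2025); Chen et al. (2026a) | 1 | $1/\mathrm{polylog}$ | $\widetilde O(d)$ |
| Chen et al. (2026b); Wang & Zhang (2026) | 1 | $\alpha$ | $\widetilde\Theta(\sqrt d+\alpha^2d)$ |
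| Anonymous (2026) | any | small constant | $\widetilde O(d)$ |
| **Theorem 3.1** | $\widetilde O(M)$ | $1/\mathrm{polylog}$ | $\widetilde O(M+d/M)$ |
| **Theorem 3.2** | $L$ | $\alpha$ | $\widetilde\Omega(\alpha^2d/L)$ |

Several ingredients come from earlier work. Experts for separate noise ranges and learned step budgets are used in practice (Balaji et al., 2022; Zhang et al., 2023). Our corrected step is the first-order rejection sampler of Chen et al. (2026a). Chen et al. (2026b) and Wang & Zhang (2026) also adapt steps to the trajectory, while reducing the injected noise. From their lower bounds we take the mixture of random codebooks and the cap on likelihood ratios. The new steps are that a two-call label makes an entire class transition nearly Gaussian (Section 4), and that no choice of labels can reveal the codebook (Section 5).

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\gamma=\mathcal N(0,I_d)$. We write $\mathrm{Hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$.

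### 2.1 Diffusion models and reverse kernels

**Assumption 2.1 (Data and noise range).** The datum $Y\sim p$ lies in $\mathbb R^d$, and $\mathbb E\|Y\|^2\le2d$. The endpoints $0<t_0<T$ satisfy $H:=\log(T/t_0)\ge1$.

For a law with finite second moment, the bound $2d$ is a choice of units. We use the signal-to-noise ratio (SNR) as time:
$$X_t=tY+W_t,\qquad p_t=\mathcal L(X_t),$$
where $W$ is an independent Brownian motion. The usual variance-preserving variable is $X_t/\sqrt{t(1+t)}$. The target is the early-stopped law $p_T$.

*Noising* $x$ from level $t$ to level $s<t$ means drawing from $\mathcal N\big((s/t)x,\ s(1-s/t)I_d\big)$. This is the law of $X_s$ given $X_t=x$, the later path, and $Y$. In the other direction, define
$$\psi_t(x)=\log\int e^{\langle x,y\rangle-t\|y\|^2/2}p(dy),\qquad m_t(x)=\nabla\psi_t(x)=\mathbb E[Y\mid X_t=x].$$
The function $\psi_t$ is smooth and convex. Given the path up to time $s$, the path on $[s,\tau]$ has density
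$$\exp\{\psi_\tau(X_\tau)-\psi_s(X_s)\}\tag{1}$$
with respect to Brownian motion started at $X_s$.

### 2.2 Decentralized diffusion models

A *split* at level $\tau\in(0,\infty]$ draws a label $J$ from a finite set, using a Markov kernel applied to $X_\tau$. We set $X_\infty=Y$, so $\tau=\infty$ is the usual partition of clean data. Let $p_t^l$ be the law of $X_t$ given $J=l$. For $t<\tau$, the exact router and experts are
$$a_t^l(x)=\mathbb P(J=l\mid X_t=x),\qquad b_t^l(x)=\frac xt+\nabla\log p_t^l(x)=m_t(x)+\nabla\log a_t^l(x).\tag{2}$$
The expert $b_t^l$ is the least-squares predictor of $(X_\tau-X_t)/(\tau-t)$ within class $l$, or of $Y$ when $\tau=\infty$. It can therefore be trained by ordinary denoising on its own class.

A model may contain several splits. Its *layout* lists, for each split $i$, the level $\tau_i$, the number of classes $L_i$, and a compact interval $I_i\subset[t_0,2T]$ on which its networks may be queried. We call $I_i$ the *window*. The layout does not depend on $p$, but the label kernels may. The model has $L=\sum_iL_i$ experts. It has *gap* $\Gamma$ if $\tau_i\ge e^\Gamma\max I_i$ for all $i$. Clean-data partitions satisfy every gap condition.

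**Calls and error budgets.** The learned networks are Borel functions $\hat b^l_{i,t}$ and $\hat a_{i,t}$, the latter with values in the probability simplex. A *call* evaluates one expert or one router at one pair $(t,x)$. Other computation is free. The errors are measured under the true noisy laws:
$$\varepsilon_{\rm net}^2=\sum_i\int_{I_i}\mathbb E\big\|\hat b_{i,t}^{J_i}(X_t)-b_{i,t}^{J_i}(X_t)\big\|^2dt,\qquad
\varepsilon_{\rm rt}^2=\sum_i\sup_{t\in I_i}\mathbb E\,\mathrm{Hel}^2\big(a_{i,t}(X_t),\hat a_{i,t}(X_t)\big).$$

Suppose the windows overlap at most twice and the class-averaged noise-prediction error $t\,\mathbb E\|\hat b-b\|^2$ is at most $\alpha^2$. Then $\varepsilon_{\rm net}^2\le2(H+1)\alpha^2$, whatever the number of experts. Router errors add over splits, and each is bounded by the excess cross-entropy loss.

## 3 SAMPLING COST AND THE NUMBER OF EXPERTS

For an integer $M$, put $h=H/M$ and $t_j=t_0e^{jh}$ for $j\in\mathbb Z$. Our labels use a pretrained Borel denoiser $\widetilde m$, whose error is
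$$\varepsilon_{\rm lab}^2=\sum_{j=-2}^{M+2}ht_j\,\mathbb E\|\widetilde m_{t_j}(X_{t_j})-m_{t_j}(X_{t_j})\|^2 .$$

**Theorem 3.1 (Look-ahead routing).** *Under Assumption 2.1, let $\varepsilon\in(0,1/2)$, $t_0\le\varepsilon^2/d$ and $M\ge10H$. Put $\Lambda=C_*\log(dM/\varepsilon)$ for a large universal $C_*$. The model of Section 4.1 has at most $M\Lambda$ experts and gap $H/M$. Almost every $t$ lies in at most two of its windows, and each label costs two calls to $\widetilde m$. If*
$$\sqrt\Lambda\,\varepsilon_{\rm net}\le\varepsilon,\qquad\varepsilon_{\rm rt}\le\varepsilon,\qquad\varepsilon_{\rm lab}\le\varepsilon,$$
*then the output law $q$ of its sampler satisfies*
$$\mathrm{TV}(p_T,q)\le C\varepsilon,\qquad \mathbb E[\text{number of calls}]\le C\Big(\Lambda^2M+\Lambda H^2\frac dM\Big).$$

**Theorem 3.2 (Lower bound for every partition).** *There are universal $C_0,c,d_0$ with the following property. Let $d\ge d_0$, $T=3$ and $e^{-d}\le t_0\le1$. Fix a layout with $L$ experts and gap $C_0\log d/d$. Let $\alpha\in(0,1]$, and suppose that*
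$$N:=\frac{c\,\alpha^2d}{L\log^2d}\ge1 .$$
*Fix any randomized adaptive sampler, which may also read $2^{d/10}$ bits of advice about the data.*

*Then some $p$ satisfying Assumption 2.1 has the following property. For every choice of label kernels and advice, there are networks with $\varepsilon_{\rm net},\varepsilon_{\rm rt}\le\alpha$ on which the sampler either makes more than $N$ calls in expectation or has $\mathrm{TV}(p_T,q)\ge0.9$.*

To combine the theorems, take $T=3$, $t_0=d^{-2}$ and $\alpha=c'/\sqrt{\log d}$, with $c'$ a small universal constant. Consider all layouts with at most $L$ experts and gap $C_0\log d/d$, all rules assigning label kernels to $p$, and all samplers. Require TV error at most $0.1$ for every $p$ satisfying Assumption 2.1 and all networks with $\varepsilon_{\rm net},\varepsilon_{\rm rt}\le\alpha$. Let $N^*(d,L)$ be the infimum of the worst-case expected number of calls.

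**Corollary 3.3 (The trade-off).** *For large $d$ and $C\log^2d\le L\le\sqrt d$,*
$$\frac{c\,d}{L\log^3d}\le N^*(d,L)\le\frac{C\,d\log^4d}{L}.$$

*Proof.* The lower bound is Theorem 3.2. For the upper bound, apply Theorem 3.1 with $\widetilde m=m$, a small constant $\varepsilon$, and $M=\lfloor cL/\log d\rfloor$. Both $H$ and $\Lambda$ are of order $\log d$, and the gap is at least $d^{-1/2}$. □

## 4 LOOK-AHEAD ROUTING AND GAUSSIAN DOMINATION

### 4.1 The labels and the sampler

For $i=0,\dots,M-1$, set
$$I_i=[t_i,t_{i+2}],\qquad\tau_i=t_{i+3},\qquad\Delta_i=ht_i .$$
Since $h\le1/10$, any two distinct times among $t_{i-2},\dots,t_{i+3}$ differ by an amount in $[\Delta_i/2,8\Delta_i]$. Put
$$\mathcal B=M\Lambda+dH^2/M,\qquad K_l=2^l\Lambda\quad(l\ge0).$$
Let $l_*$ be the least $l$ with $K_l>\mathcal B/\varepsilon$. For large $C_*$ we have $l_*+1\le\Lambda$.

**Labels.** Given $X_{\tau_i}$, noise it afresh to level $t_{i-2}$, obtaining $\widetilde X$. Define
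$$D_i=\Delta_i\big\|\widetilde m_{\tau_i}(X_{\tau_i})-\widetilde m_{t_{i-2}}(\widetilde X)\big\|^2,\qquad
J_i=l_*\wedge\min\{l\ge0:D_i\le K_l\}.$$

**Corrected step** (Chen et al., 2026a). To move from $(s,x)$ to time $s'=s+\eta$ with an expert $\hat b$, write
$$x'(z)=x+\eta\hat b_s(x)+\sqrt\eta\,z,\qquad\widehat V(z)=\sqrt\eta\,\{\hat b_{s'}(x'(z))-\hat b_s(x)\}.$$
Draw $z\sim\gamma$, so that $x'(z)$ is the posterior-variance DDPM update. Draw a Poisson(2) number of independent pairs $(\zeta,\vartheta)\sim\gamma\otimes\mathrm{Unif}[0,\pi/2]$. For each pair compute
$$\widehat S=\tfrac\pi2\big\langle\widehat V(z\sin\vartheta+\zeta\cos\vartheta),\ z\cos\vartheta-\zeta\sin\vartheta\big\rangle .\tag{3}$$
Accept $x'(z)$ with probability $\prod(1+\operatorname{clip}\widehat S)/2$, where clip projects onto $[-1,1]$. Otherwise repeat with a new $z$.

Given $z$, the acceptance probability is $e^{\hat f(z)-1}\ge e^{-2}$, where $\hat f(z)=\mathbb E[\operatorname{clip}\widehat S\mid z]$. Hence the accepted $z$ has law proportional to $e^{\hat f}\gamma$. A step costs at most $1+2e^2$ expected calls.

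**Sampler.** Draw $\theta\sim\mathrm{Unif}[0,1]$ and $x\sim\mathcal N(0,t_0e^{\theta h}I_d)$. For $i=0,\dots,M-1$:

1. Draw a label $l$ from router $i$ at $(t_ie^{\theta h},x)$.
2. If the sum of all values $K_l$ drawn so far exceeds $\mathcal B/\varepsilon$, abort and output $0$.
3. Set $n=\lceil C_1\Lambda K_l\rceil$ and $s_k=t_ie^{(\theta+k/n)h}$. Move $x$ through $s_0,\dots,s_n$ by corrected steps, using expert $l$ of split $i$.

Finally, noise $x$ from level $Te^{\theta h}$ to $T$. The universal constant $C_1$ is fixed in Proposition 4.6.

### 4.2 A small label makes the class nearly Gaussian

Let $Q_g$ denote the law of Brownian motion with constant drift $g$. The first lemma bounds a likelihood ratio using the denoiser at the endpoint alone.

**Lemma 4.1.** *Let $P$ be the law of $X$ on $[s,\tau]$ given $X_s=x$, and start $Q_g$ at $(s,x)$. Put $Z_g=dP/dQ_g$ and $E=\{(\tau-s)\|m_\tau(X_\tau)-g\|^2\le r\}$. For every event $A$ and every $v>0$,*
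$$P(A\cap E)\le e^rQ_g(A)^{1/2},\qquad P(E,\ Z_g>v)\le e^{2r}/v .$$

*Proof.* Write $X_\tau=x+(\tau-s)g+\sqrt{\tau-s}\,z$. By (1), $Z_g=e^{f(z)}$, where $f$ is convex and $\nabla f=\sqrt{\tau-s}\,(m_\tau(X_\tau)-g)$. Jensen's inequality gives $\int f\,d\gamma\le0$.

The Gaussian infimum-convolution inequality (Bobkov & Götze, 1999) states that, for integrable $\phi$,
$$\int\exp\Big(\inf_y\big\{\phi(y)+\tfrac12\|z-y\|^2\big\}\Big)\gamma(dz)\le\exp\int\phi\,d\gamma .$$
Take $\phi=2f$. By convexity, the infimum is at least $2f(z)-2\|\nabla f(z)\|^2$. Thus $\mathbb E_{Q_g}[Z_g^2;E]\le e^{2r}$. The two claims follow from the Cauchy–Schwarz and Markov inequalities. □

Fix a split $i$ and drop its index from $\tau,\Delta,J$. Let
$$\mathcal E_i=\{\Delta\|\widetilde m_\tau(X_\tau)-m_\tau(X_\tau)\|^2>\Lambda\}.$$
The label was computed from a fresh noising, which the actual trajectory never visits. It nevertheless controls that trajectory.

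**Proposition 4.2 (Gaussian domination).** *Fix $l<l_*$ and put $K=K_l$. Let $\mathcal G$ be generated by $(X_t)_{t\le t_i}$ and independent auxiliary randomness. There is a $\mathcal G$-measurable vector $g$ with the following property. Let $F$ be the density, with respect to $Q_g$, of the path on $[t_i,\tau]$ given $\mathcal G$ and $J=l$. Then, for a universal $C_2$,*
$$\mathbb P(J=l,\ F>e^{C_2K})\le\mathbb P(J=l,\ \mathcal E_i)+5e^{-\Lambda}.$$

*Proof.* We construct a list of candidate drifts and then select one.

*A list of candidates.* Condition on $X_\tau$ and define
$$A=\{x:\Delta\|\widetilde m_\tau(X_\tau)-\widetilde m_{t_{i-2}}(x)\|^2\le K\}.$$
Let $B$ be the set of points $y$ such that noising $y$ from $t_{i-1}$ to $t_{i-2}$ lands in $A$ with probability below $e^{-64\Lambda}$.

Under this conditioning, $X_{t_{i-2}}$ and $X_{t_{i-1}}$ are isotropic Gaussians. Their coordinatewise correlation $\rho$ satisfies
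$$\rho^2\le\frac{\tau-t_{i-1}}{\tau-t_{i-2}}\le\frac{15}{16}.$$
For $\rho$-correlated Gaussian vectors $U,U'$, reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) gives
$$\mathbb P(U\in A,U'\in B)\ge\{\mathbb P(U\in A)\,\mathbb P(U'\in B)\}^{1/(1-\rho)}.$$
Here the left side is at most $e^{-64\Lambda}$, and $1/(1-\rho)\le32$. Since $\widetilde X$ is conditionally independent of the path,
$$\mathbb P(\widetilde X\in A,\ X_{t_{i-1}}\in B)\le e^{-2\Lambda}.$$

Use the auxiliary randomness to noise $X_{t_{i-1}}$ to level $t_{i-2}$ independently $n_0=\lceil\Lambda e^{64\Lambda}\rceil$ times. Let $g_1,\dots,g_{n_0}$ be the values of $\widetilde m_{t_{i-2}}$ at these points. If $X_{t_{i-1}}\notin B$, one of the points lies in $A$ except with probability $e^{-\Lambda}$. Also, $J=l$ implies $\widetilde X\in A$. Hence, on $\{J=l\}\setminus\mathcal E_i$ and outside probability $2e^{-\Lambda}$, at least one of the events
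$$E_j=\{\Delta\|m_\tau(X_\tau)-g_j\|^2\le4K\}$$
occurs.

*Selecting a candidate.* Let $g$ be the candidate nearest to $(X_{t_i}-X_{t_{i-1}})/(t_i-t_{i-1})$, breaking ties by index. Condition on $X_{t_{i-1}}$ and the list. The subsequent path still has law (1). Under $Q_{g_j}$, the candidate $g_k$ is at least as near as $g_j$ with probability at most $\exp(-\Delta\|g_k-g_j\|^2/16)$. Lemma 4.1 with $s=t_{i-1}$ and $r=32K$ gives
$$\sum_j\mathbb P\big(E_j,\ \Delta\|g-g_j\|^2>CK\big)\le n_0e^{32K}\big(n_0e^{-CK/16}\big)^{1/2}\le e^{-\Lambda}$$
for large $C$, because $K\ge\Lambda$. Outside the events discarded so far, $\Delta\|m_\tau(X_\tau)-g\|^2\le C'K$.

*Bounding the density.* Apply Lemma 4.1 at $s=t_i$, conditionally on $\mathcal G$. After discarding probability $e^{-\Lambda}$, we have $Z_g\le e^{(16C'+1)K}$. Bayes' rule gives
$$F=Z_g\,\frac{\mathbb P(J=l\mid X_\tau)}{a^l_{t_i}(X_{t_i})}.\tag{4}$$
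Finally, $\mathbb P(J=l,\ a^l_{t_i}(X_{t_i})<e^{-\Lambda})\le e^{-\Lambda}$. Take $C_2=16C'+2$. □

### 4.3 From one block to a global guarantee

We use three lemmas, proved in Appendix A. The first is a known Hellinger chain rule (Jayram, 2009). The second combines the Gaussian level-one and level-two inequalities. The third adapts the analysis of Chen et al. (2026a).

**Lemma 4.3.** *Let $P,\widehat P$ be laws of a finite sequence. Let $h_k$ be the squared Hellinger distance between their conditional laws of entry $k$ given the earlier entries. Then $\mathrm{Hel}^2(P,\widehat P)\le10\,\mathbb E_P\sum_kh_k$.*

**Lemma 4.4.** *Let $F>0$ satisfy $\sup F\le e^\lambda\inf F$, and put $u_t(x)=\mathbb E_{Q_g}[F(X_\tau)\mid X_t=x]$. For $t<\tau$ and all $x$, we have $\|\nabla^2\log u_t(x)\|_F\le(6\lambda+1)/(\tau-t)$.*

**Lemma 4.5.** *There is a universal $c_0$ such that the following holds for $\Lambda\ge1$. Let $\nu(dx')\propto e^{\phi(x')-\|x'-x\|^2/(2\eta)}dx'$, where $\eta\|\nabla^2\phi\|_F\le c_0/\Lambda$ everywhere. Put $v=\int\nabla\phi\,d\nu$. The law $\hat\nu$ of a corrected step from $(s,x)$ to $s'=s+\eta$ satisfies*
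$$\mathrm{Hel}^2(\nu,\hat\nu)\le C\Big[e^{-\Lambda}+\min\{1,\Lambda\eta\|\hat b_s(x)-v\|^2\}+\int\min\{1,\eta\|\hat b_{s'}-\nabla\phi\|^2\}\,d\nu\Big].$$

Let $\Pi^l$ be the exact class-$l$ transition from $s_0$ to $s_n$. Let $\widehat\Pi^l$ be the transition implemented by the sampler. The label $l_*$ always causes an abort, so for the analysis we set $\widehat\Pi^{l_*}=\Pi^{l_*}$.

**Proposition 4.6 (One block).** *For large $C_1$, with the expectation including $\theta$,*
$$\mathbb E\,\mathrm{Hel}^2\big(\Pi^J(X_{s_0}),\widehat\Pi^J(X_{s_0})\big)\le C\Lambda\Big[\int_{I_i}\mathbb E\|\hat b^J_t-b^J_t\|^2dt+\mathbb P(\mathcal E_i)+\frac{\mathcal B}{\varepsilon}e^{-\Lambda}\Big].$$

*Proof.* Condition on $\mathcal G$ and $J=l<l_*$. The path law on $[t_i,\tau]$ is $P=F\,Q_g$, and $F$ is a function of $X_\tau$. By (2) and (4), its drift is $b=b^l$. Put $\beta=P(F>e^{C_2K_l})$ and $\delta=e^{-\Lambda}$. If $\beta>1/2$, bound the squared distance by $2\beta$. Otherwise define
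$$P'=P(\,\cdot\mid F\le e^{C_2K_l}),\qquad P''=(1-\delta)P'+\delta Q_g .$$
Neither law depends on $\theta$. Both have densities that depend only on $X_\tau$, so both are Markov. Write $b',b''$ for their drifts. We have $P'\le2P$ and $\mathrm{TV}(P,P'')\le\beta+\delta$. Girsanov's entropy formula gives
$$\mathbb E_{P'}\int_{I_i}\big(\|b'-b\|^2+\|b'-b''\|^2\big)dt\le2\,\mathrm{KL}(P'\|P)+2\,\mathrm{KL}(P'\|P'')\le4(\beta+\delta).\tag{5}$$

The density of $P''$ lies in $[\delta,2e^{C_2K_l}]$. Let $u_t$ be its conditional expectation under $Q_g$, so that $b''_t=g+\nabla\log u_t$. Lemma 4.4 gives $\|\nabla b''_t\|_F\le CK_l/\Delta$ at every point, for $t\in I_i$. Each step has length at most $2\Delta/n$.

For large $C_1$, Lemma 4.5 therefore applies to every transition of $P''$ from $s_{k-1}$ to $s_k$. In that lemma, $\nabla\phi=b''_{s_k}$. Also $v=b''_{s_{k-1}}(x)$, because gradients commute with Gaussian convolution.

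Now apply Lemma 4.3 under $P''$. The component $\delta Q_g$ contributes at most $Cn\delta$, since the errors in Lemma 4.5 are truncated at one. Thus
$$\mathrm{Hel}^2\big(\mathcal L_{P''}(X_{s_0},X_{s_n}),\ \mathcal L_{P''}(X_{s_0})\otimes\widehat\Pi^l\big)\le Cn\delta+C\Lambda\sum_{k=0}^n\frac{hs_k}{n}\,\mathbb E_{P'}\|\hat b^l_{s_k}-b''_{s_k}\|^2 .$$
Each $s_k$ has density $1/(hs)$ on a subinterval of $I_i$. After averaging over $\theta$, the sum is at most $2\int_{I_i}\mathbb E_{P'}\|\hat b^l_t-b''_t\|^2dt$.

Replace $P''$ by $P$ in both arguments of Hel, using the triangle inequality. Together with (5), this bounds the conditional version of the desired quantity by
$$C\Lambda\Big[\int_{I_i}\mathbb E_P\|\hat b_t^l-b_t^l\|^2dt+\beta+\delta\Big]+Cn\delta .$$
Average over $\mathcal G$ and $J$, and apply Proposition 4.2. There are at most $\Lambda\le\mathcal B$ labels, and $n\le C\Lambda\mathcal B/\varepsilon$. □

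**Proof of Theorem 3.1.** Given $\theta$, define an *ideal chain* of states and labels. It starts from $p_{t_0e^{\theta h}}$. In block $i$, it draws a label from the exact router and applies the exact class transition. Its state before block $i$ has law $p_{t_ie^{\theta h}}$, and its label has the law of $J_i$. The *learned chain* uses the Gaussian initialization, the learned routers, and the kernels $\widehat\Pi^l$, without aborting.

Since $\mathrm{KL}(p_t\|\mathcal N(0,tI_d))\le td$, initialization costs at most $\varepsilon$ in TV. Markov's inequality gives $\Lambda\sum_i\mathbb P(\mathcal E_i)\le\varepsilon_{\rm lab}^2$. By Lemma 4.3 and Proposition 4.6, the TV distance between the two chains is at most
$$\varepsilon+C\Big(\varepsilon_{\rm rt}^2+\Lambda\varepsilon_{\rm net}^2+\varepsilon_{\rm lab}^2+\frac{M\Lambda\mathcal B}{\varepsilon}e^{-\Lambda}\Big)^{1/2}\le C\varepsilon\tag{6}$$
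when $C_*$ is large.

Next we bound the average difficulty. Put $r_j=t_j\mathbb E\|Y-m_{t_j}(X_{t_j})\|^2$. Comparison with the estimator $X_t/t$ gives $0\le r_j\le d$. Since $m_t(X_t)$ is a martingale,
$$\sum_i\Delta_i\mathbb E\|m_{t_{i+3}}(X_{t_{i+3}})-m_{t_{i-2}}(X_{t_{i-2}})\|^2=h\sum_i\big(e^{2h}r_{i-2}-e^{-3h}r_{i+3}\big)\le hd(5+6H).$$
The pair $(\widetilde X,X_{\tau_i})$ has the same law as $(X_{t_{i-2}},X_{\tau_i})$, and $K_{J_i}\le\Lambda+2D_i$. Hence the ideal chain satisfies
$$\mathbb E\sum_iK_{J_i}\le M\Lambda+C(hdH+\varepsilon_{\rm lab}^2)\le C\mathcal B .$$

By Markov's inequality and (6), the sampler aborts with probability at most $C\varepsilon$. Until then it follows the learned chain. The final noising maps the ideal endpoint to $p_T$, which proves the TV bound.

Under the learned chain, (6) also gives
$$\mathbb E\min\Big\{\sum_iK_{J_i},\ \frac{\mathcal B}\varepsilon\Big\}\le C\mathcal B+\frac{\mathcal B}{\varepsilon}\,C\varepsilon\le C\mathcal B .$$
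The expected number of calls is therefore at most $C\Lambda\mathcal B$. □

## 5 A LOWER BOUND FOR EVERY PARTITION

A partition is chosen with full knowledge of the data, so its labels could encode the support. We show that, away from a set that is hard to find, every expert can be replaced by a low-degree surrogate. The surrogates have too short a description to locate most of the support.

Set $\Gamma=C_0\log d/d$ and $w=c_1\alpha^2/(L\log d)$. The constants are chosen in the order $C_0,c_1,c,d_0$, with $c\le c_1\le1$. The hypothesis $N\ge1$ gives
$$1/d\le w\le1/2,\qquad L\le d,\qquad\alpha^2\ge1/d .$$

### 5.1 The hard distribution

Let $R=\lceil d/4\rceil$. For each $r=R+1,\dots,2R$, draw $2^r$ independent codewords $y_j\sim\gamma$, and give each the mass $\pi_j=1/(R2^r)$. Put $p=\sum_j\pi_j\delta_{y_j}$.

Let $\mathbb E_0$ refer to the process $X$ with Gaussian prior $Y\sim\gamma$. Its marginal is $\gamma_t=\mathcal N(0,t(1+t)I_d)$. Let $\ell_t(y,\cdot)$ be the density of $\mathcal N(ty,tI_d)$ relative to $\gamma_t$. Then $\int\ell_t(y,x)\gamma(dy)=1$. The weights
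$$w_j(t,x)=\pi_j\ell_t(y_j,x)$$
sum to $dp_t/d\gamma_t$. Each is a martingale along $X$ under $\mathbb E_0$.

Let $\sigma(t)$ be the first point of the grid $\{e^{k\Gamma/2}:k\in\mathbb Z\}$ strictly above $te^{\Gamma/2}$. Then $\sigma(t)\le te^\Gamma$, so $\sigma(t)\le\tau_i$ for $t\in I_i$. At most $d^2$ grid points arise from $t\in[t_0,6]$. Writing $\sigma=\sigma(t)$, define
$$e_j(t,x)=\mathbb E_0\big[w_j(\sigma,X_\sigma)\mathbf 1\{w_j(\sigma,X_\sigma)>w/2\}\mid X_t=x\big].$$
The martingale property gives $e_j\le w_j\le e_j+w/2$.

**Lemma 5.1.** *For every $t\le6$ and every $x$, the expectation over the codewords satisfies*
$$\mathbb E\sum_j\min\{w,e_j(t,x)\}\le C\,\Gamma .$$

*Proof.* Use $\min\{w,e_j\}\le w\mathbf 1\{w_j>w\}+e_j\mathbf 1\{w_j\le w\}$. The first terms contribute
$$w\int\sum_r2^r\mathbf 1\{wR2^r<\ell_t(y,x)\}\,\gamma(dy)\le2/R .$$
By Bayes' rule, the second terms contribute
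$$\frac1R\,\mathbb E_0\big[\#\{r:\ell_t(Y,x)\le wR2^r<2\ell_\sigma(Y,X_\sigma)\}\mid X_t=x\big].$$
The count is at most $2+2\iota_+$, where $\iota=\log\{\ell_\sigma(Y,X_\sigma)/\ell_t(Y,x)\}$. The conditional mean of $\iota$ is the Gaussian mutual information $\frac d2\log\frac{1+\sigma}{1+t}\le d\Gamma/2$. Also $e^{-\iota}$ has conditional mean one, so $\iota_-$ has mean at most one. The total is at most $(6+d\Gamma)/R$. □

### 5.2 Every expert has a low-degree surrogate

Fix a class $l$ of split $i$, and let $t\in I_i$. Put
$$u_j(t,x)=w_j(t,x)\,\mathbb P(J=l\mid Y=y_j,X_t=x),\qquad f^l=\sum_ju_j .$$
Under $\mathbb E_0$, the $u_j$ are martingales up to time $\tau_i$. The measure $\mathbb P(X_t\in dx,J=l)$ equals $f^l\,d\gamma_t$. By (2),
$$b_t^l(x)=\frac{x}{1+t}+\nabla\log f^l(t,x).$$
Cap each term, and then smooth:
$$F_t=\sum_j\min\{u_j(t,X_t),w\},\qquad G^l(t,x)=\mathbb E_0[F_{\sigma(t)}\mid X_t=x].$$
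Define the *quiet set* $\mathcal U_t=\{x:\sum_je_j(t,x)<w/2\}$. On this set every $u_j$ is below $w$. Hence $F_t=f^l$ there, and
$$0\le f^l-G^l=\sum_j\mathbb E_0[(u_j(\sigma,X_\sigma)-w)_+\mid X_t=x]\le w .\tag{7}$$

The next lemma turns this bound on values into a bound on gradients. It is proved in Appendix B, in the spirit of the a priori estimates for reflected equations of El Karoui et al. (1997).

**Lemma 5.2.** *Let $F>0$ and $0\le G\le F$ be supermartingales on a compact time interval, with*
$$dF=\langle F',dW\rangle-dA,\qquad dG=\langle G',dW\rangle-d\widetilde A .$$
*Here $W$ is a Brownian motion and $A$ is continuous and nondecreasing. The process $\widetilde A$ is nondecreasing and jumps only at finitely many deterministic times. If $F$ has initial mean at most one and $0<w\le1/2$, then*
$$\mathbb E\int\mathbf 1\{F-G\le w\}\,F\,\Big\|\frac{F'}F-\frac{G'}{G+w}\Big\|^2dt\le Cw\log(1/w).$$

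We apply the lemma under $\mathbb E_0$, with the innovation Brownian motion of $X$. Classes of probability zero can be ignored, and otherwise $F>0$. By Tanaka's formula, $F$ is a supermartingale with $F'=\sum_j\mathbf 1\{u_j<w\}\nabla u_j$. The process $G^l(t,X_t)$ is at most $F_t$. It is a martingale with integrand $\nabla G^l$ while $\sigma(t)$ is constant, and it jumps downward when $\sigma(t)$ increases. Therefore
$$\int_{I_i}\int_{\mathcal U_t}f^l\,\Big\|\nabla\log f^l-\frac{\nabla G^l}{G^l+w}\Big\|^2d\gamma_t\,dt\le Cw\log d .\tag{8}$$
This cost per class is the source of the factor $L$ in Theorem 3.2.

**A short description.** For every labeling, $F_\sigma\le\overline F_\sigma:=\sum_j\min\{w_j(\sigma,\cdot),w\}$. At each point, $\overline F_\sigma$ has mean at most $1$ and variance at most $w$ over the codewords. With probability $1-o(1)$, we therefore have
$$\|\overline F_\sigma\|_{L^2(\gamma_\sigma)}\le d^2\quad\text{at all the relevant grid points}.\tag{9}$$

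Expand $F_\sigma$ in the orthonormal Hermite basis of $L^2(\gamma_\sigma)$. By Mehler's formula, conditioning on $X_t$ multiplies the coefficients of degree $n$ by $\rho^n$, where
$$1-\rho^2=\frac{1-t/\sigma}{1+t}\ge\frac\Gamma{20}.$$
Keep the coefficients of degree at most $d/100$. There are at most $(101e)^{d/100}\le2^{0.09d}$ of them. Round each to a multiple of $2^{-d}$, and let $\widehat G^l$ be the resulting approximation to $G^l$. For large $C_0$,
$$\int\big(|G^l-\widehat G^l|^2+t\|\nabla G^l-\nabla\widehat G^l\|^2\big)d\gamma_t\le d^4\sup_{n>d/100}(1+n)e^{-n\Gamma/20}+2^{-d}\le d^{-200}.\tag{10}$$

The coefficients for all classes and grid points, together with the advice, fit in a string $\xi$ of fixed length $S\le2^{d/9}$. Every such string defines *surrogate networks*
$$\frac x{1+t}+\operatorname{Proj}_t\frac{\nabla\widehat G^l}{\widehat G^l_++w}\quad\text{(experts)},\qquad
\frac{\widehat G^l_+}{\sum_{l'}\widehat G^{l'}_+}\quad\text{(routers)}.$$
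Here $\operatorname{Proj}_t$ projects onto the ball of radius $d^{10}/\sqrt t$. The sum runs over the classes of one split, and the router is uniform if that sum vanishes.

### 5.3 A short description reveals few codewords

We isolate a small set of codewords that a string may reveal. The idea resembles presampling for oracles with auxiliary input (Unruh, 2007).

For each string $\xi$, run the sampler with its surrogates and advice, allowing at most $Q=\lceil100N\rceil$ calls. Record the query points $(t,x)$. If the run finishes, also record its output as a point at time $T$. For fixed $\xi$, this run does not involve the codewords. Define the *load* of codeword $j$ by
$$\kappa_j^\xi=\mathbb E_{\rm run}\sum_{\text{recorded }(t,x)}\min\{1,4e_j(t,x)/w\}.$$
The loads are independent over $j$. By Lemma 5.1, their sum has mean at most $C(Q+1)\Gamma/w$. This is at most $\mu:=10^{-3}$ when $c$ is small.

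Put $\chi=\mu/(S+d)$. Since $e^v\le1+(e-1)v$ on $[0,1]$,
$$\mathbb P\Big(\sum_j\min\{\kappa^\xi_j,\chi\}>e\mu\Big)\le e^{-e\mu/\chi}\,e^{(e-1)\mu/\chi}=e^{-S-d}.$$
A union bound shows that, with probability $1-o(1)$, this sum is at most $e\mu$ for all $2^S$ strings at once.

Call $j$ *exposed* by $\xi$ if $\kappa_j^\xi>\chi$. There are then at most $e(S+d)$ exposed codewords, each of mass at most $2^{-d/4}$. Thus, for every $\xi$,
$$\sum_{j\text{ exposed}}\pi_j\le2^{-d/8},\qquad\sum_{j\text{ unexposed}}\kappa_j^\xi\le0.003 .\tag{11}$$

Under the Gaussian prior and $T=3$, we have $\log\ell_T(Y,X_T)=d\log2+O_{\mathbb P}(\sqrt d)$. Also $\pi_j\ge2^{-d/2-O(\log d)}$. By Markov's inequality, for most codebooks the generating codeword satisfies $w_j(T,X_T)\ge1$ with probability at least $0.99$. Likewise, $\mathbb E_p\|Y\|^2\le2d$ and $\mathbb E_p\|Y\|^4\le d^3$ with probability $1-o(1)$.

Fix a codebook with these properties, (9), and (11). This choice precedes the choice of labels and advice.

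### 5.4 Proof of Theorem 3.2

Given labels and advice, let $\xi$ be their string. Define
$$\mathcal H_t=\Big\{x:\sum_{j\text{ unexposed}}e_j(t,x)\ge w/4\Big\}.$$
Let the networks be exact on $\mathcal H_t$ and equal to the surrogates elsewhere.

**The sampler fails.** By (11), the surrogate run records a point $(t,x)$ with $x\in\mathcal H_t$ with probability at most $0.003$. The real run agrees with it until such a point is queried. Suppose the real run makes at most $N$ calls in expectation. It then exceeds $Q$ calls with probability at most $0.01$, so $q(\mathcal H_T)\le0.013$.

Under $p_T$, the generating codeword is unexposed and has $w_j\ge1$ with probability at least $0.98$. In that case $e_j\ge1-w/2$, so $X_T\in\mathcal H_T$. Hence $\mathrm{TV}(p_T,q)\ge0.9$.

**The networks are accurate.** Fix a split $i$ and $t\in I_i$. Let $\mathcal N_t$ be the set on which either $\sum_{j\text{ exposed}}w_j\ge w/4$, or some class has
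$$|G^l-\widehat G^l|+\sqrt t\,\|\nabla G^l-\nabla\widehat G^l\|>d^{-20}.$$
By (10), (11) and Markov's inequality, $\gamma_t(\mathcal N_t)\le d^{-100}$. Outside $\mathcal H_t$, the unexposed weights sum to at most $\mathbb E_0[\overline F_\sigma\mid X_t]+w$. Cauchy–Schwarz and (9) give
$$p_t(\mathcal N_t\setminus\mathcal H_t)\le2^{-d/8}+(d^2+1)d^{-50}\le d^{-40}.\tag{12}$$

Write
$$v^*=\nabla\log f^J(t,X_t)=\nabla\log p_t^J(X_t)+\frac{X_t}{t(1+t)}.$$
The first term on the right is a conditional expectation of a centered Gaussian vector with coordinate variance $1/\{t(1-t/\tau_i)\}\le d/t$. The second has norm at most $\|Y\|+\|W_t\|/t$. Hence $\mathbb E\|v^*\|^4\le Cd^4/t^2$.

By (12) and the projection radius, the squared expert error on $\mathcal N_t\setminus\mathcal H_t$ is at most $Cd^{-16}/t$. Elsewhere, projection increases the error by at most $\|v^*\|\mathbf 1\{\|v^*\|>d^{10}/\sqrt t\}$. The second moment of this quantity is also at most $Cd^{-16}/t$.

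The complement of $\mathcal H_t\cup\mathcal N_t$ lies in $\mathcal U_t$. On it, put $v=\nabla G^l/(G^l+w)$. Since $w\ge1/d$,
$$\Big\|\frac{\nabla\widehat G^l}{\widehat G^l_++w}-v\Big\|\le d^{-19}\big(\|v\|+t^{-1/2}\big)\le d^{-19}\big(\|v-v^*\|+\|v^*\|+t^{-1/2}\big).$$
Apply (8) to each class. There are at most $d$ splits, and $\int_{I_i}dt/t\le d+2$. We obtain
$$\varepsilon_{\rm net}^2\le CLw\log d+d^{-10}\le\alpha^2$$
for small $c_1$.

For the routers, the probability vectors obtained by normalizing nonnegative vectors $f$ and $g$ are within $\|f-g\|_1/\|f\|_1$ in TV. Apply this with $f=(f^l)_l$ and $g=(\widehat G^l_+)_l$, noting that $\|f\|_1=dp_t/d\gamma_t$. By (7) and (12),
$$\mathbb E\,\mathrm{Hel}^2(a_{i,t},\hat a_{i,t})\le L_i(w+d^{-20})+d^{-40}\le2L_iw .$$
Thus $\varepsilon_{\rm rt}^2\le2Lw\le\alpha^2$. □

## 6 CONCLUSION

In the setting of Corollary 3.3, the number of experts times the optimal number of calls equals $d$ up to logarithmic factors. Look-ahead routing attains this trade-off, and no partition satisfying the gap condition improves on it.

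The upper bound uses classes of noised data, a pretrained denoiser for labeling, and corrected steps. We do not claim it for plain DDPM or for clean-data partitions, although the lower bound covers both. The error assumptions concern population losses and are not training guarantees. The optimal cost with many more than $\sqrt d$ experts is not determined here.

## APPENDIX

## A AUXILIARY ESTIMATES FOR THE UPPER BOUND

### A.1 Proof of Lemma 4.3

Let the sequence have length $n$. Let $Z_k$ be the product of the square roots of the first $k$ conditional density ratios $d\widehat P/dP$, using absolutely continuous parts. Under $P$, the process $Z_k^2$ is a supermartingale, and
$$\mathbb E[Z_k\mid\text{past}]=(1-h_k)Z_{k-1},\qquad\mathrm{Hel}^2(P,\widehat P)=1-\mathbb EZ_n .$$
Let $\varsigma$ be the first $k$ with $Z_k\ge2$, or $n$ if there is none. Then
$$v:=1-\mathbb EZ_\varsigma\le2\,\mathbb E\sum_kh_k,\qquad\mathbb E(Z_\varsigma-1)^2\le2v .$$
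Since $z\le2(z-1)^2$ for $z\ge2$,
$$1-\mathbb EZ_n\le v+\mathbb E[Z_\varsigma;Z_\varsigma\ge2]\le5v .\qquad\square$$

### A.2 Proof of Lemma 4.4

Let $\nu$ be the law with density proportional to $F(x+(\tau-t)g+\sqrt{\tau-t}\,z)$ relative to $\gamma$. Differentiating the Gaussian kernel gives
$$(\tau-t)\nabla^2\log u_t(x)=\operatorname{Cov}_\nu(z)-I_d .$$
The density is at most $e^\lambda$. Jensen's inequality therefore gives $\mathbb E_\nu\phi\le\lambda+\log\mathbb E_\gamma e^\phi$.

Linear functions $\phi$ yield $\|\mathbb E_\nu z\|^2\le2\lambda$. For symmetric $A$ with $\|A\|_F=1$, the function $\phi=(z^\top Az-\operatorname{tr}A)/4$ has $\log\mathbb E_\gamma e^\phi\le1/8$. Hence $\|\mathbb E_\nu zz^\top-I_d\|_F\le4\lambda+1/2$. Add the two bounds. □

### A.3 Proof of Lemma 4.5

If $\Lambda\eta\|\hat b_s(x)-v\|^2>c_0^2$, the claim follows from $\mathrm{Hel}^2\le1$. Assume otherwise, and use the coordinate $z$ of the corrected step. Then $\nu\propto e^f\gamma$, where we normalize $\mathbb E_\gamma f=0$ and
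$$V:=\nabla f=\sqrt\eta\,\{\nabla\phi(x'(z))-\hat b_s(x)\}.$$
The hypotheses give
$$\|\nabla V\|_F\le\omega:=c_0/\Lambda,\qquad\|\mathbb E_\nu V\|\le r:=c_0/\sqrt\Lambda .$$

*Moments of $V$.* The law $\nu$ is $(1-\omega)$-strongly log-concave. Its transport and logarithmic Sobolev inequalities give $W_2(\gamma,\nu)\le\|V\|_{L^2(\gamma)}/(1-\omega)$. The Gaussian Poincaré inequality and the $\omega$-Lipschitz property of $V$ then yield
$$\|V\|_{L^2(\gamma)}\le\omega+\|\mathbb E_\gamma V\|\le\omega+r+2\omega\|V\|_{L^2(\gamma)}.$$
For $c_0\le1/4$, this gives $\|V\|_{L^2(\gamma)}\le4r$. By Gaussian concentration, $\|V\|_{L^k(\gamma)}\le C(r+\omega\sqrt k)$ for all $k\ge1$.

*Tails of the estimator.* Define $S$ by (3), with $V$ in place of $\widehat V$. Integrating along the rotation from $\zeta$ to $z$ gives $f(z)=\mathbb E[S\mid z]$. The two rotated Gaussian vectors in (3) are independent. Hence
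$$\|S\|_{L^k}\le C(r\sqrt k+\omega k)\le Cc_0(1+k/\Lambda).$$
Using $(\Lambda+k)^k/k!\le e^{\Lambda+k}$, and taking $c_0$ small,
$$\mathbb Ee^{4\Lambda|S|}\le\sum_{k\ge0}(4Cc_0)^k\frac{(\Lambda+k)^k}{k!}\le2e^\Lambda .$$
By Jensen's inequality, the same bound holds for $f$. Consequently,
$$\mathbb E[e^{|S|};|S|>1]+\mathbb E_\gamma[e^{|f|};|f|>1]\le Ce^{-\Lambda},\qquad1\le\mathbb E_\gamma e^f\le C.\tag{13}$$

*Comparison.* Recall that $\hat\nu\propto e^{\hat f}\gamma$ with $|\hat f|\le1$. Normalizing $e^{f/2}$ and $e^{\hat f/2}$ in $L^2(\gamma)$, and using (13), gives
$$\mathrm{Hel}^2(\nu,\hat\nu)\le2\,\mathbb E_\gamma(e^{f/2}-e^{\hat f/2})^2\le C\big[\mathbb E_\gamma(f-\hat f)^2+e^{-\Lambda}\big].$$
By conditional Jensen, (13), and the independence in (3),
$$\mathbb E_\gamma(f-\hat f)^2\le2\,\mathbb E(\operatorname{clip}S-\operatorname{clip}\widehat S)^2+Ce^{-\Lambda}\le C\big[\mathbb E_\gamma\min\{1,\|V-\widehat V\|^2\}+e^{-\Lambda}\big].$$
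By (13), $\gamma\le C\nu$ on $\{|f|\le1\}$, and the complement has $\gamma$-measure at most $Ce^{-\Lambda}$. We may therefore replace $\gamma$ by $\nu$ in the last expectation. □

## B PROOF OF LEMMA 5.2

Put $U=F+w$, $V=G+w$, $D=F-G$, $D'=F'-G'$ and $\lambda=\log(1+1/w)$. Each use of Itô's formula below is made after localization. The localization is then removed by monotone convergence.

On $\{D\le w\}$ we have $F\le V\le U\le2V$. Writing $F'/F-G'/V=F'(1/F-1/V)+D'/V$ gives
$$F\Big\|\frac{F'}F-\frac{G'}V\Big\|^2\le\frac{2w^2\|F'\|^2}{FU^2}+\frac{4\|D'\|^2}{U}.\tag{14}$$

*The first term.* The function $\Theta(x)=x\log(1+w/x)$ is increasing and takes values in $[0,w]$. Its second derivative is $-w^2/\{x(x+w)^2\}$. Itô's formula for $\Theta(F)$ yields
$$\mathbb E\int\frac{w^2\|F'\|^2}{FU^2}\,dt\le2w .$$

*The second term.* Itô's formula for the nonnegative processes $\log(U/w)$ and $\log(V/w)$ gives
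$$\mathbb E\int\frac{dA}U+\frac12\,\mathbb E\int\Big\|\frac{F'}U\Big\|^2dt\le\lambda,\qquad\frac12\,\mathbb E\int\Big\|\frac{G'}V\Big\|^2dt\le\lambda .\tag{15}$$

Choose a convex $C^2$ function $\phi$ on $[0,\infty)$ with $\phi(x)=x^2/2$ on $[0,w]$ and $0\le\phi'\le2w$. Since $D\le U$, the process $\Psi=\phi(D)/U$ lies in $[0,2w]$. In its Itô expansion, the terms from $\widetilde A$, including the jumps, are nonnegative. The terms from $A$ are at least $-2w\,dA/U$. The second-order terms are
$$\frac{\phi''(D)\|D'\|^2}{2U}-\frac{\phi'(D)\langle D',F'\rangle}{U^2}+\frac{\phi(D)\|F'\|^2}{U^3}.$$
The last is nonnegative. Since $V\le U$, the middle term has absolute value at most
$$2w\big(\|F'/U\|^2+\|F'/U\|\,\|G'/V\|\big).$$
By (15), its expected integral is at most $8w\lambda$. Therefore
$$\frac12\,\mathbb E\int\mathbf 1\{D\le w\}\frac{\|D'\|^2}U\,dt\le2w+2w\lambda+8w\lambda .$$
Substituting both bounds into (14) proves the lemma. □
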